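# Temperature is tolerance: the statistical query power of noisy gradient descent

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

### 1.1 The SQ model and noisy gradient descent

Lower bounds for gradient descent are usually obtained by regarding it as a statistical query (SQ) algorithm in the sense of Kearns [12]. We study which kind of SQ algorithm it is when the loss is bounded, the steps are small, and the only noise is Gaussian.

**SQ model** An unknown distribution $D$ on $\mathcal Z$ is accessed through queries $\phi:\mathcal Z\to[-1,1]$, whose means we denote by $D[\phi]$. Following Boix-Adserà [7], the oracle $\mathcal O^{adv,\tau}$ may return any value within $\tau$ of $D[\phi]$, and the oracle $\mathcal O^{stat,\sigma}$ returns $D[\phi]+N(0,\sigma^2)$. Repetition removes the second kind of noise but not the first. Many problems therefore need exponentially many queries to $\mathcal O^{adv,\tau}$ at some inverse-polynomial $\tau$, and only polynomially many to $\mathcal O^{stat,\tau}$.

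**Noisy gradient descent** Abbe and Sandon [3] train $|E|$ weights for $S$ steps, with learning rate $\gamma$, gradient range $A$ and noise variance $\sigma^2$. We work with the *inverse temperature* and the *budget*
$$\beta=2\gamma/\sigma^2,\qquad R=2\gamma^2A^2|E|S/\sigma^2 .$$
In [7] this procedure is modeled as $|E|S$ statistical-noise queries. That report derives other bounds that would hold if the noise were adversarial, and asks whether the statistical-noise bounds can be improved.

The best general bound we know, due to Abbe and Boix-Adserà [1], limits the success probability by roughly $\sqrt{R\,\mathcal C}$. Here the alignment $\mathcal C$ is at most the square root of the cross-predictability $\Pi$. When $\mathcal C$ is inverse-polynomial, this bound becomes vacuous after polynomially many steps.

### 1.2 Temperature and time

We show that gradient descent has only a fixed capacity to average out its noise, however wide the model is and however long it runs. The results concern its small-step limit, Langevin dynamics, on an arbitrary loss with values in $[0,1]$.

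1. **Adversarial noise vs. statistical noise** For every average-case many-to-one testing problem, Langevin dynamics has the same power as

   *$R$ queries to $\mathcal O^{adv,1/\beta}$ together with only $\beta$ queries to $\mathcal O^{stat,1/\beta}$,*

   up to logarithmic factors in $\beta$ and a polynomial change in $R$. One explicit quantity characterizes both (Theorem 2.5). This is our main result.

2. **Testing vs. arbitrary problems** On any problem, Langevin dynamics can be simulated with polynomially many adversarial queries of tolerance about $\beta^{-3/2}$. Conversely, it simulates any deterministic tolerance-$\tau$ algorithm on a class $\mathcal D$ with $\beta=\tilde O(1/\tau+\log|\mathcal D|)$. Neither exponent can be improved.

   The earlier equivalence between gradient descent and SQ [2] builds adversarial rounding into the algorithm, and its constructions use large steps and a designed initialization.

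3. **Polynomial vs. exponential lower bounds** We bound the weak-learning advantage by $O(\beta^{3/2}\Pi^{1/4})$, plus a term in which $R$ is multiplied by a higher moment of the pairwise correlations. For single-index functions with information exponent $k$, every architecture then needs budget $\exp(\Omega(d^{1/3}))$ when $\beta\ll d^{k/6}$. For even $k$, testing becomes polynomial just above this value.

   Exponential bounds from free-energy barriers [4, 5] concern particular landscapes, whereas ours covers all bounded losses. Harel et al. [11] show that the law of the weights stays below $e^\beta$ times its initial law, which obstructs learning when $\beta$ is smaller than the entropy of the target. Our bounds apply far beyond that range.

Our lower bounds cover every architecture. The matching upper bounds use specially built losses and, as usual for query complexity, do not count the cost of evaluating them.

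### 1.3 Overview

Section 2 proves the characterization of testing. Section 3 gives the two simulations for arbitrary problems. Section 4 treats weak learning, single-index functions, and the discrete algorithm of [3].

Throughout, $C$ and $c$ are positive absolute constants. We often use the following consequence of Girsanov's theorem and Pinsker's inequality.

**(G)** Suppose two processes have the same initial law and noise $\sqrt2\,dB_t$, and their adapted drifts differ by a bounded process $b_t$. Then their laws up to a bounded stopping time $\zeta$ are within total variation distance $(\mathbb E\int_0^\zeta|b_t|^2dt)^{1/2}$. The expectation may be taken under either process.

## 2 Average-case testing by Langevin dynamics

### 2.1 Definition

**Definition 2.1** (Langevin learner)**.** *Let $\beta\ge2$. A $(\beta,R)$-Langevin learner consists of a dimension $n$, a time $T$, and a loss $\ell:\mathbb R^n\times\mathcal Z\to[0,1]$ that is $G$-Lipschitz in its first argument, where $\beta^2G^2T\le R$. Writing $\ell_D(w)=D[\ell(w,\cdot)]$, it runs*
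$$dW_t=-\big(W_t+\beta\nabla\ell_D(W_t)\big)\,dt+\sqrt2\,dB_t,\qquad W_0\sim\nu:=N(0,I_n),\tag{1}$$
*and outputs a function of $W_T$.*

The weight decay matches the initialization, as in [11]. Rescaling $w$ and time changes both together and preserves $\beta$ and $R$. Section 4 covers arbitrary initialization without weight decay.

**Definition 2.2** (Mixed SQ algorithm)**.** *A $(\beta,R)$-mixed algorithm adaptively makes at most $R$ queries to $\mathcal O^{adv,1/\beta}$ and at most $\beta$ queries to $\mathcal O^{stat,1/\beta}$.*

**Definition 2.3** (Testing)**.** *Let $P_D$ be a prior on a class $\mathcal D$, and let $D_0$ be a reference distribution. An algorithm tests $(P_D,D_0)$ with error $\delta$ if it says "null" on $D_0$, and "planted" on $D\sim P_D$, each with probability at least $1-\delta$. A mixed algorithm must do so against every valid adversary.*

### 2.2 Characterization via thermal discrimination

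Write $\Delta_D(\phi)=D[\phi]-D_0[\phi]$, and let
$$\omega(x)=\begin{cases}\beta^3x^2,&|x|\le1/\beta,\\ R,&|x|>1/\beta.\end{cases}$$

**Definition 2.4.** *The thermal discrimination of $(P_D,D_0)$ is*
$$\Omega_\delta(\beta,R)=\inf_{\mathcal D':\,P_D[\mathcal D']\ge\delta}\ \sup_{\phi}\ \mathbb E\big[\omega(\Delta_D(\phi))\ \big|\ D\in\mathcal D'\big].$$

The second branch of $\omega$ counts the mass that one query distinguishes, as does the average-case statistical dimension of [7]. The first branch is a second moment, of the kind that cross-predictability controls. The budget enters only the second branch.

**Theorem 2.5.** *There is an absolute constant $c_0\in(0,1]$ such that the following holds for all $(P_D,D_0)$, all $R\ge\beta\ge2$ and all $\delta\in(0,1/4)$.*

*(a) If a $(\beta,R)$-Langevin learner or a $(\beta,R)$-mixed algorithm tests with error $\delta/4$, then $\Omega_\delta(\beta,R)\ge c_0$.*

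*(b) If $\Omega_\delta(\beta,R)\ge c_0$, then both a $(\beta',R')$-Langevin learner and a $(\beta',R')$-mixed algorithm test with error $2\delta$, where $\beta'=O(\beta\log^3R)$ and $R'=R^{O(1)}$. The implied constants depend only on $\delta$.*

### 2.3 Low thermal discrimination implies failure

Call a function *smooth* if it and its derivatives of every order are bounded. For smooth $V$, let
$$\mathcal Lf=\operatorname{div}\nabla f-(w+\nabla V)\cdot\nabla f,$$
let $P_t$ be its semigroup, and let $\pi\propto e^{-V}\nu$ be its invariant law. Then $\int f\,\mathcal Lg\,d\pi=-\int\nabla f\cdot\nabla g\,d\pi$. The semigroup preserves smoothness, locally uniformly in $t$, which justifies the differentiations below.

Part (a) of the next lemma is standard entropy dissipation. Part (b) is a form of the thermodynamic uncertainty relation [9, 13]. The principle that dissipation limits the response to kinetic perturbations appears in [15].

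**Lemma 2.6.** *Let $u_0$ be a smooth probability density with respect to $\pi$, bounded away from zero. Put $u_t=P_tu_0$ and $\mathrm{Ent}=\int u_0\log u_0\,d\pi$.*

*(a) $\int_0^\infty\int|\nabla u_t|^2/u_t\,d\pi\,dt\le\mathrm{Ent}$.*

*(b) $t^2\int(\partial_tu_t)^2/u_t\,d\pi\le\mathrm{Ent}/2$.*

*(c) If $f$ is smooth with values in $[0,1]$, and $\rho\le e^B\pi$ is a probability measure with $B\ge1$, then $t^2\int(\partial_tP_tf)^2d\rho\le B/2$.*

*Proof.* (a) The derivative of the nonnegative quantity $\int u_t\log u_t\,d\pi$ is $-\int|\nabla u_t|^2/u_t\,d\pi$.

(b) Let $v=t\,\partial_tu$ and $r=v/u$, so that $\partial_tv=\mathcal Lv+\mathcal Lu$. Using $\nabla v=u\nabla r+r\nabla u$,
$$\frac d{dt}\int\frac{v^2}u\,d\pi=\int\big(2r(\mathcal Lv+\mathcal Lu)-r^2\mathcal Lu\big)d\pi=-2\int\big(u|\nabla r|^2+\nabla r\cdot\nabla u\big)d\pi\le\frac12\int\frac{|\nabla u|^2}u\,d\pi .$$
Integrate from $t=0$, where $v=0$, and apply (a).

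(c) Let $Y=t\,\partial_tP_tf$. By symmetry of $P_t$, Cauchy–Schwarz and (b),
$$\Big|\int Yu_0\,d\pi\Big|=\Big|\int(f-\tfrac12)\,t\,\partial_tu_t\,d\pi\Big|\le\sqrt{\mathrm{Ent}/8}.$$
By approximation in $L^2(\pi)$, this holds for every bounded density $u_0$. Taking the normalized indicators of $\{Y>y\}$ and $\{Y<-y\}$ gives $\pi(|Y|>y)\le2e^{-8y^2}$. Hence
$$\int Y^2d\rho\le\int_0^\infty\min(1,2e^{B-8x})\,dx\le B/2.\qquad\square$$

The next bound uses dissipation to control the small part of a change in the loss. The running time multiplies only the probability that the change is large. Both terms are evaluated along the *reference* dynamics, so they can be averaged over the target.

**Proposition 2.7.** *Let $\mu_t^D$ be the law of (1) started from a fixed law $\mu\le e^K\nu$, and let $\tau\le1/\beta$. Let $W$ be the state of the $D_0$-dynamics at a uniformly random time in $[0,T]$, independent of $D\sim P_D$. Set*
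$$\kappa^2=\sup_\phi\mathbb E\min\big(\Delta_D(\phi)^2,\tau^2\big),\qquad p=\mathbb P\big[|\ell_D(W)-\ell_{D_0}(W)|>\tau\big].$$
*Then*
$$\mathbb E\,\mathrm{TV}(\mu_T^D,\mu_T^{D_0})\le C\beta\sqrt{\beta+K}\;\kappa+C\sqrt{Rp}.$$

*Proof.* Put $V_0=\beta\ell_{D_0}$ and $V_1=\beta\ell_D$, and use the indices $0,1$ for the associated laws and generators. Write $V_1=V_0+g+h$, where $g$ is $V_1-V_0$ clipped to $[-\beta\tau,\beta\tau]$. Then $|g|\le1$, and $\mathbb Eg(w)^2\le\epsilon^2$ for every $w$, where $\epsilon=\beta\kappa$.

Almost everywhere, $|\nabla h|\le2\beta G\cdot1(|\ell_D-\ell_{D_0}|>\tau)$. So
$$X:=\int_0^T\!\!\int|\nabla h|^2d\mu^0_t\,dt\quad\text{satisfies}\quad\mathbb EX\le4Rp.$$
With $B=K+2\beta$, it suffices to prove
$$\mathbb E\,\mathrm{TV}(\mu^1_T,\mu^0_T)\le C\epsilon\sqrt B+C\sqrt{\mathbb EX}.\tag{2}$$

We may assume that $V_0,g,h$ are smooth. Indeed, mollifying them with a common kernel preserves $V_0,V_1\in[0,\beta]$ and both bounds on $g$. The gradients converge boundedly and almost everywhere, so by (G) both sides of (2) converge. Similarly, we may assume that $d\mu/d\nu$ is smooth and bounded away from zero.

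Let $u_t=d\mu_t^0/d\pi_0$. Since $\sup u_t\le\sup u_0\le e^{K+\beta}\int e^{-V_0}d\nu$,
$$\mathrm{Ent}\le B,\qquad\mu^0_t\le e^{K+\beta}\nu\le e^B\pi_1.\tag{3}$$

*Interpolation.* Fix a smooth $f$ with values in $[0,1]$, and $\lambda\in(0,1]$. Put
$$f_s=P^1_{T-s}f,\qquad\psi_s=f_s+\lambda f_s^2,\qquad m=e^{-g}.$$
The generator $\tilde{\mathcal L}$ of the potential $V_0+g$ is symmetric with respect to $m\pi_0$, and
$$\partial_s\psi_s=-\tilde{\mathcal L}\psi_s+\nabla h\cdot\nabla\psi_s+2\lambda|\nabla f_s|^2.$$
Let $b=(1-1/m)\nabla\log u_s+\nabla h$. Split $u\,\partial_s\psi$ as $mu\,\partial_s\psi-(m-1)u\,\partial_s\psi$, and integrate by parts in $w$. This gives
$$\frac d{ds}\int\psi_su_s\,d\pi_0=\int mu_s\Big[(1+2\lambda f_s)\,b\cdot\nabla f_s+2\lambda|\nabla f_s|^2\Big]d\pi_0-\int(m-1)u_s\,\partial_s\psi_s\,d\pi_0 .$$
The bracket is at least $-9|b|^2/(8\lambda)$. Also $f_s\le\psi_s\le f_s+\lambda$, and $\int f_0\,d\mu=\int f\,d\mu_T^1$. Therefore
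$$\int f\,d\mu^1_T-\int f\,d\mu_T^0\le\lambda+\frac{9J}{8\lambda}+I,\tag{4}$$
where
$$J=\int_0^T\!\!\int m|b|^2d\mu_s^0\,ds,\qquad I=\int_0^T\!\!\int(m-1)u_s\,\partial_s\psi_s\,d\pi_0\,ds .$$

*Bounding $J$.* We have $m|b|^2\le Cg^2|\nabla\log u_s|^2+C|\nabla h|^2$. Since $u_s$ does not depend on $D$, Lemma 2.6(a) gives $\mathbb EJ\le C\epsilon^2B+C\,\mathbb EX$.

*Bounding $I$.* Let $e_s=\|m-1\|_{L^2(\mu_s^0)}$, so that $\mathbb Ee_s\le2\epsilon$. For $s\le T/2$, Lemma 2.6(c) applied to $P^1$, together with (3), gives
$$\|\partial_s\psi_s\|_{L^2(\mu_s^0)}\le3\sqrt{2B}/T.$$
On $[T/2,T]$, integrate by parts in $s$ to move the derivative onto $u_s$. There $|\psi_s|\le2$, and Lemma 2.6(b) gives $\|\partial_su_s/u_s\|_{L^2(\mu^0_s)}\le\sqrt{2B}/T$. By Cauchy–Schwarz,
$$I\le I^*:=2e_{T/2}+2e_T+\frac{3\sqrt{2B}}T\int_0^Te_s\,ds,\qquad\mathbb EI^*\le C\epsilon\sqrt B .$$

Neither $J$ nor $I^*$ depends on $f$ or $\lambda$. If $J\le1$, optimizing $\lambda$ in (4) gives $\mathrm{TV}(\mu_T^1,\mu_T^0)\le3\sqrt J+I^*$. If $J>1$, this inequality is trivial. Taking expectations proves (2). □

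*Proof of Theorem 2.5(a).* Condition the prior on any $\mathcal D'$ of mass at least $\delta$, and let $\Omega=\sup_\phi\mathbb E\,\omega(\Delta_D(\phi))$ for the conditioned prior. Both errors of the tester are now at most $1/4$. So the expected total variation distance between its outputs on $D$ and on $D_0$ is at least $1/2$.

Take $\tau=1/\beta$. Since $R\ge\beta$,
$$\beta^3\kappa^2\le\Omega,\qquad R\,\sup_\phi\mathbb P[|\Delta_D(\phi)|>1/\beta]\le\Omega.$$
Each $\ell(w,\cdot)$ is a query, so for a Langevin learner Proposition 2.7 gives $1/2\le C\sqrt\Omega$.

For a mixed algorithm, let the adversary answer $D_0[\phi]$ whenever it may. Define a *clipped run*, in which adversarial queries always receive $D_0[\phi]$, and statistical queries have $\Delta_D(\phi)$ clipped to $[-1/\beta,1/\beta]$. The divergence $\mathrm{KL}(\text{null run}\,\|\,\text{clipped run})$ has expectation at most $\beta^3\kappa^2/2$. So these two runs have expected total variation distance at most $\sqrt\Omega/2$.

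The clipped and true runs agree until some query has $|\Delta_D(\phi)|>1/\beta$. In the null run this event has probability at most $2\Omega$, by a union bound over $R+\beta\le2R$ queries. Hence $1/2\le\sqrt\Omega+2\Omega$.

In both cases $\Omega\ge c_0$. □

### 2.4 High thermal discrimination implies success

We build a loss on which Langevin dynamics makes a sequence of data-dependent choices, in the spirit of Bennett's Brownian computers [6].

A *selection* takes functions $\psi_1,\dots,\psi_q:\mathcal Z\to[-\Gamma,\Gamma]$ and returns $j$ with probability proportional to $e^{D[\psi_j]}$, like the exponential mechanism [14]. By repeated halving, it reduces to $\lceil\log_2q\rceil$ binary *calls*.

A call consists of two nonempty lists $(\psi_{+,j})$ and $(\psi_{-,j})$, each of length at most $q$. It returns $\pm$ with probability
$$\frac{S_\pm}{S_++S_-},\qquad S_\pm=\sum_je^{D[\psi_{\pm,j}]}.$$
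The call is *$L$-legal* if $|D[\psi_{\pm,j}]|\le L$ for all its functions.

**Proposition 2.8.** *Consider a deterministic algorithm making $n$ adaptive calls. Let $\Gamma\ge2$, $\eta\in(0,1/2)$ and $\Lambda=L+\log(nq\Gamma/\eta)$. There is an $\big(O(\Gamma+n\Lambda),\,e^{O(\Lambda)}\big)$-Langevin learner with $n$ weights such that, for every $D$, the vector $\operatorname{sign}(W_T)$ is within total variation distance*
$$\eta+\mathbb P[\text{some call is not $L$-legal}]$$
*of the vector of outcomes.*

Note that the inverse temperature grows with the sum of $\Gamma$ and $n$, rather than their product.

*Proof.* Let $H=C_1\Lambda$ for a large constant $C_1$. Put $a=\sqrt H$, $T=e^{4H}$ and $\eta'=c\eta/n$. Call a quantity *negligible* if it is at most $H^Ce^{C\Lambda-H/2}$, with $C$ independent of $C_1$.

*The loss.* Let $U$ be the even function that interpolates linearly between the values
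$$0,\ 0,\ H,\ H,\ 0,\ -5H\qquad\text{at}\qquad|x|=0,\ a,\ 2a,\ 3a,\ 4a,\ 5a,$$
and continues as $x^2/2+\text{const}$ for $|x|\ge5a$. The *gate* is the set $2a\le|x|\le3a$. We use three kinds of piecewise linear functions.

- The barrier $M(x)$ is the even tent function supported on the gate, with height $5H$ at $|x|=5a/2$.
- Divide $[2a,3a]$ into $q$ equal cells. The trapezoid $b_j$ is supported on cell $j$, and equals $1$ except on two end pieces of relative length $\eta'/2$ each.
- The switch $\chi(x)$ is $0$ for $x\le3a$, is $1$ for $x\ge4a$, and is linear in between.

For a history $y\in\{\pm\}^{i-1}$, let $\psi^y_{\pm,j}$ be the functions of the next call. Set
$$O_y(x,z)=\sum_{\pm,j}\big(H+\psi^y_{\mp,j}(z)\big)\,b_j(\pm x),$$
$$\mathcal U(w,z)=\sum_{i=1}^n\Big[U(w_i)+M(w_i)+\sum_{y\in\{\pm\}^{i-1}}\big(O_y(w_i,z)-M(w_i)\big)\prod_{k<i}\chi(y_kw_k)\Big].$$
The term indexed by $(i,y)$ vanishes unless $|w_i|<3a$ and $y_kw_k>3a$ for all $k<i$. This holds for at most one pair $(i,y)$. Hence $\mathcal U-|w|^2/2$ has range $O(\Gamma+nH)$ and Lipschitz constant at most $H^Ce^{C\Lambda}$. Shifting and scaling it into $[0,1]$ gives a learner with the stated parameters and with drift $-\nabla D[\mathcal U(w,\cdot)]$.

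*An ideal process.* Put $t_0=0$. In the ideal process, coordinate $i$ moves in the potential $U+M$ until time $t_{i-1}$. Afterwards it moves in $V=U+D[O_y]$, where $y$ is the history recorded so far. Let $t_i$ be the first time from $t_{i-1}$ on at which $|W_i|\ge5a$, and record $y_i=\operatorname{sign}W_i(t_i)$.

Let $\zeta$ be the first time that one of the following occurs:

1. some coordinate starts outside $[-a,a]$;
2. some coordinate $i$ reaches $|x|=5a/2$ by time $t_{i-1}$;
3. some coordinate $i$ returns to $|x|=4a$ after time $t_i$;
4. an illegal call begins.

Event 1 has negligible probability. Events 2 and 3 require climbing a linear ramp of height $5H$ and slope $\theta\le10\sqrt H$. If $x$ is the distance climbed, the function $(e^{\theta x}-1-\theta x)1(x\ge0)$ has generator at most $\theta^2$ until the top is reached. By Dynkin's formula, the probability of such a climb within time $T$ is at most $\theta^2T/(e^{5H}-1-5H)$. This is negligible.

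Let $X_i$ denote coordinate $i$ run forever in the potential $U+M$. It is independent of coordinates $1,\dots,i-1$. On the event $|X_i(0)|\le a$, its initial density is at most $e^{-U-M}$. Since that density is invariant, for every $t$,
$$\mathbb P\big[|X_i(0)|\le a,\ X_i(t)\text{ is in the gate}\big]\le2ae^{-H}.\tag{5}$$

*Each stage makes the right choice.* By (5) and independence, up to a negligible probability, stage $i$ starts at a point $|x|\le2a$. The one-dimensional exit formula gives $y_i=+$ with probability $r_-/(r_-+r_+)$, where
$$r_+=\int_x^{5a}e^V,\qquad r_-=\int_{-5a}^xe^V.$$
Outside the cells in use, $V\le H$. So for a legal call,
$$r_\pm=\frac aq\,e^{2H}S_\mp\big(1+O(\eta'+qe^{L-H})\big).$$
Thus $y_i$ has the required law, up to $O(\eta')$ and a negligible error.

*The stages finish.* By the Green's function formula, the expected occupation density of stage $i$ at a point $x\ge0$ is at most
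$$\int_x^{5a}e^{V(x')-V(x)}dx',$$
and symmetrically for $x<0$. For a legal call the integrand is at most $e^{3H}$. So $\mathbb E[t_n\wedge\zeta]\le CnHe^{3H}$, and $\mathbb P[t_n\wedge\zeta>T]$ is negligible. Moreover, $V$ decreases outwards on $3a\le|x|\le5a$, so stage $i$ spends expected time at most $CH$ there.

*Comparison with the true process.* Before $\zeta$, the true and ideal drifts can differ only during a stage $i<n$, at times when $|W_i|\ge3a$ and $W_{i+1}$ is in the gate. By independence, (5) and the last estimate, these times have expected total length at most $CnHae^{-H}$. By (G), the two laws up to $\zeta\wedge T$ are at negligible distance.

On the event $t_n\le T<\zeta$ we have $\operatorname{sign}(W_T)=(y_1,\dots,y_n)$. Apart from illegal calls, the errors sum to $O(n\eta')$ plus a negligible quantity. This is at most $\eta$ when $c$ is small and $C_1$ is large. □

Selections can check many guesses at once.

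**Lemma 2.9.** *Let $\phi_1,\dots,\phi_q$ be queries, let $v_1,\dots,v_q\in[-1,1]$, and put $x_j=D[\phi_j]-v_j$. Let $\tau,\eta\in(0,1/2]$. There is a procedure making $O(\log(1/\tau)\log(2q))$ calls, with $L=O(\log\frac q{\tau\eta})$ and $\Gamma=2L/\tau$, for which the following holds with probability at least $1-\eta$. All calls are legal, and the procedure either correctly confirms that $\max_j|x_j|\le\tau$, or returns an index $j$ and a sign with $\pm x_j>0$.*

*Proof.* Go through the scales $s=1,\frac12,\frac14,\dots$, ending at the first one that is at most $\tau$. Let $N$ be their number, and let $\lambda=2\log(4qN/\eta)$. We maintain the invariant $\max_j|x_j|\le2s$.

At scale $s$, select among the $2q$ functions $\pm\lambda(\phi_j-v_j)/s$ and the constant $\lambda/2$. The invariant makes this selection $2\lambda$-legal. If the constant is selected, pass to the next scale, or confirm if this was the last one. Otherwise return the selected index and sign.

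If $\max_j|x_j|>s$, the constant is selected with probability at most $e^{-\lambda/2}$. An option with $\pm x_j\le0$ is selected with probability at most $2qe^{-\lambda/2}$. A union bound over the scales finishes the proof. □

*Proof of Theorem 2.5(b).* We cover the prior greedily, as in [7]. Start from $\mathcal D_1=\mathcal D$. While $P_D[\mathcal D_i]\ge\delta$, choose $\phi_i$ such that $\omega_i:=\omega(\Delta_D(\phi_i))$ has mean at least $c_0/2$ given $\mathcal D_i$. Then
$$\frac{c_0}2\le\frac{c_0}4+\int_{c_0/4}^R\mathbb P[\omega_i\ge a\mid\mathcal D_i]\,da.$$
So some $a_i\in[c_0/4,R]$ satisfies $\mathbb P[\omega_i\ge a_i\mid\mathcal D_i]\ge c/(a_i\log R)$. Remove these distributions to obtain $\mathcal D_{i+1}$. The removed masses sum to at most one, and hence
$$\sum_i1/a_i=O(\log R).\tag{6}$$
In particular, the process ends after $q=O(R\log R)$ steps.

The tester has two phases.

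1. Apply Lemma 2.9 with $v_i=D_0[\phi_i]$, $\tau=1/\beta$ and $\eta=\delta/4$. If an index is returned, say "planted". Otherwise we may assume that $|\Delta_D(\phi_i)|\le1/\beta$ for all $i$.
2. For each $i$ with $a_i\le\beta$, make $N_i=\lceil C(\beta/a_i)\log(q/\delta)\rceil$ calls between $\beta(\phi_i-D_0[\phi_i])$ and $0$. Say "planted" if, for some $i$, the frequency of $+$ differs from $1/2$ by more than $\frac1{10}\sqrt{a_i/\beta}$. Otherwise say "null".

The calls of the second phase are $1$-legal coin flips. They are fair under $D_0$, and have bias at least $\beta|\Delta_D(\phi_i)|/5$ under $D$.

Suppose $D$ was removed at step $i$ and reaches the second phase. Then $a_i\le\beta^3\Delta_D(\phi_i)^2\le\beta$, so coin $i$ is flipped and has bias at least $\frac15\sqrt{a_i/\beta}$. By Hoeffding's inequality, the second phase errs with probability at most $\delta/4$, both on $D_0$ and on each removed $D$. The distributions that were never removed have mass less than $\delta$.

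By (6), there are $O(\beta\log^2R)$ calls in total, with $\Gamma=O(\beta\log R)$ and $L=O(\log R)$. Proposition 2.8 with $\eta=\delta/4$ gives the required Langevin learner.

The mixed algorithm performs the first phase by asking every $\phi_i$ at tolerance $1/(2\beta)$. It says "planted" if some answer differs from $D_0[\phi_i]$ by more than that tolerance. It performs the second phase by averaging $N_i$ answers of noise level at most $1/\beta$ for each $i$. These detect a deviation of $\sqrt{a_i/\beta^3}$ with the same confidence as above. □

## 3 Langevin dynamics on arbitrary problems

### 3.1 Simulating Langevin dynamics with adversarial noise

The next theorem transfers adversarial SQ lower bounds, for any search problem, to Langevin dynamics. We find a reference distribution by multiplicative weights, following Feldman [10].

**Theorem 3.1.** *Let $\mathcal Z$ be finite and $\delta\in(0,1/2)$. For every $(\beta,R)$-Langevin learner there is a randomized algorithm making $\mathrm{poly}(\beta,R,1/\delta,\log|\mathcal Z|)$ queries to $\mathcal O^{adv,\tau}$, with $\tau=c\delta\beta^{-3/2}$, whose output is within total variation distance $\delta$ of $W_T$. This holds for every $D$ and every adversary.*

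*Proof.* Start with $D_0$ uniform, and put $I=1+2\log|\mathcal Z|/\tau^2$. In each round, simulate $\lceil CR\delta^{-2}\log(I/\delta)\rceil$ independent copies of the $D_0$-dynamics, each stopped at a uniformly random time. Query $\ell(w,\cdot)$ at each resulting point $w$.

Suppose some answer differs from $\ell_{D_0}(w)$ by more than $2\tau$. Then we know a sign for which $\phi=\pm\ell(w,\cdot)$ has $\Delta_D(\phi)>\tau$. Reweight $D_0$ by $e^{\tau\phi}$ and begin a new round. By Hoeffding's lemma, this lowers $\mathrm{KL}(D\|D_0)$ by at least $\tau^2/2$, so there are at most $I$ rounds.

If no answer differs by that much, output a fresh simulation of $W_T$ under $D_0$.

Apply Proposition 2.7 with the prior concentrated on $D$ and with tolerance $3\tau$. A round in which $p>c\delta^2/R$ produces an output with probability at most $\delta/(2I)$. In any other round, the output law is within $3C\beta^{3/2}\tau+C\sqrt c\,\delta\le\delta/2$ of $\mu_T^D$. □

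### 3.2 Simulating adversarial noise with Langevin dynamics

For the converse we use the halving method of Steinhardt, Valiant and Wager [16].

**Theorem 3.2.** *Let $\mathcal A$ be a deterministic algorithm making $q$ queries to $\mathcal O^{adv,\tau}$. Let $3\le|\mathcal D|<\infty$ and $\tau,\delta\in(0,1/2)$, and put $\Lambda=\log\frac{q\log|\mathcal D|}{\tau\delta}$. There is a Langevin learner with*
$$\beta=O\big((1/\tau+\log|\mathcal D|)\,\Lambda^3\big),\qquad R=e^{O(\Lambda)},$$
*which for every $D\in\mathcal D$, with probability at least $1-\delta$, returns the output of $\mathcal A$ on a valid sequence of answers.*

*Proof.* Maintain a set of candidates, initially $\mathcal D$. Run $\mathcal A$, answering each query $\phi_j$ with a median $v_j$ of its values on the candidates. Check these answers by Lemma 2.9, with $\eta=c\delta/\log|\mathcal D|$.

If the answers are confirmed, they are valid, and we return the output of $\mathcal A$. Otherwise we learn that $D[\phi_j]$ lies strictly on one side of $v_j$. We keep the candidates on that side, which are at most half of them, and repeat.

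There are at most $1+\log_2|\mathcal D|$ repetitions. So there are $O(\Lambda^2\log|\mathcal D|)$ calls, with $L=O(\Lambda)$ and $\Gamma=O(\Lambda/\tau)$. Now apply Proposition 2.8. □

### 3.3 Neither simulation can be improved

All three dependences are optimal up to logarithmic factors.

**The tolerance $\beta^{-3/2}$** Test a sign with mean $\beta^{-3/2}$ against a fair sign. Here $\Omega_\delta(\beta,\beta)=1$, so a Langevin learner succeeds at inverse temperature $O(\beta\log^3\beta)$. An adversary with tolerance $\beta^{-3/2}$ can hide the difference from any number of queries.

**The term $1/\tau$** Let $\tau\le1/3$ and $q=\lceil1/\tau\rceil$. Let $D_0$ be uniform on $\{\pm1\}^q$, and let $D$ have density $1+3\tau z_j$ for a uniformly random $j$. Then $q$ queries of tolerance $\tau$ suffice. For $\beta\le1/(3\tau)$, Parseval's identity gives $\mathbb E\,\omega(\Delta_D(\phi))\le9(\beta\tau)^3$ for every $\phi$. So $\beta=\Omega(1/\tau)$ is necessary, whatever the budget.

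**The term $\log|\mathcal D|$** By (3), $\mu_T^D\le e^\beta\nu$, as observed in [11]. Hence a uniformly random $D\in\mathcal D$ is identified with probability at most $e^\beta/|\mathcal D|$. This applies, for example, to the point masses on $\{\pm1\}^d$, which $d$ queries of constant tolerance identify.

## 4 Applications to neural networks

Let $F\sim P_F$ be a random function from $\mathcal X$ to $\{\pm1\}$. Let $D_F$ be the law of $(X,F(X))$ for $X\sim P_X$, and let $D_0$ have independent uniform labels. Put
$$\Pi_j=\mathbb E_{F_1,F_2}\big|\langle F_1,F_2\rangle_{P_X}\big|^j,$$
so that $\Pi=\Pi_2$ is the cross-predictability. Higher moments of this kind were related to SQ lower bounds in [8].

**Theorem 4.1.** *Let $\hat F$ be the hypothesis of a $(\beta,R)$-Langevin learner, started from $\mu\le e^K\nu$. (Definition 2.1 is the case $K=0$.) For every even $j\ge2$,*
$$\mathbb P[\hat F(X)=F(X)]\le\frac12+C\beta\sqrt{\beta+K}\;\Pi^{1/4}+C\sqrt R\,\big(\beta^{2j}\Pi_j\big)^{1/4}.\tag{7}$$
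*The last two terms also bound $\mathbb E\,\mathrm{TV}(\mu_T^{D_F},\mu_T^{D_0})$.*

*Proof.* For any $\varphi:\mathcal X\to[-1,1]$, Cauchy–Schwarz gives
$$\mathbb E\langle F,\varphi\rangle^j=\langle\mathbb EF^{\otimes j},\varphi^{\otimes j}\rangle\le\Pi_j^{1/2}.$$
Every query satisfies $\Delta_{D_F}(\phi)=\langle F,\varphi\rangle$ with $\varphi(x)=(\phi(x,1)-\phi(x,-1))/2$. So Proposition 2.7 applies at $\tau=1/\beta$, with $\kappa^2\le\Pi^{1/2}$ and $p\le\beta^j\Pi_j^{1/2}$. Under $D_0$ the hypothesis is independent of $F$, so its accuracy is at most $\frac12+\frac12\Pi^{1/4}$. □

**Single-index functions** Let $X\sim N(0,I_d)$ and $F_\theta(x)=f(\langle\theta,x\rangle)$, with $\theta$ uniform on the sphere. Here $f:\mathbb R\to\{\pm1\}$ is fixed, and its first nonzero Hermite coefficient $\hat f_k$ has degree $k\ge1$. Constants may now depend on $f$.

**Corollary 4.2.** *If $\beta=o(d^{k/6})$ and $R\le\exp(cd^{1/3})$, then every $(\beta,R)$-Langevin learner has advantage $o(1)$, both for predicting $F_\theta$ and for testing against random labels. If $k$ is even, then some learner with $\beta=\tilde O(d^{k/6})$ and $R=\mathrm{poly}(d)$ tests with error $0.01$.*

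*Proof.* The Hermite expansion gives $|\langle F_\theta,F_{\theta'}\rangle|\le|\langle\theta,\theta'\rangle|^k$. Hence $\Pi_j\le(jk/d)^{jk/2}$ for even $j$, and in particular $\beta^{3/2}\Pi^{1/4}=o(1)$.

Take the largest even $j$ with $jk\le d^{1/3}/e$. Since $\beta^{4/k}\le d^{2/3}$, we get $\beta^{2j}\Pi_j\le e^{-jk/2}$. Theorem 4.1 now gives the first claim.

For even $k$, let $Q(x)=\mathbb E_\theta h_k(\langle\theta,x\rangle)$, where $h_k$ is the normalized Hermite polynomial. Then
$$\|Q\|^2=\mathbb E\langle\theta,\theta'\rangle^k\ge d^{-k/2},\qquad\langle F_\theta,Q\rangle=\hat f_k\|Q\|^2\quad\text{for every }\theta.$$
By Gaussian hypercontractivity, clipping $Q/\|Q\|$ at level $(C\log d)^{k/2}$ changes it by at most $d^{-k}$ in $L^1$. Normalizing the clipped function and multiplying by the label gives a query with
$$|\Delta_{D_{F_\theta}}(\phi)|\ge c\,d^{-k/4}(\log d)^{-k/2}\quad\text{for every }\theta.$$
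So $\Omega_\delta(\beta,\beta)\ge1$ for $\beta=Cd^{k/6}(\log d)^{k/3}$, and Theorem 2.5(b) applies. □

Repeating this last query solves the testing problem with $\tilde O(d^{k/2})$ queries to $\mathcal O^{stat,1}$. Below the threshold, Langevin dynamics is therefore exponentially slower than the oracle that has been used to model it.

**The discrete algorithm** Now consider the update of [3], with no weight decay and any initialization independent of $F$:
$$W^{(t)}=W^{(t-1)}-\gamma\nabla\ell_{D_F}(W^{(t-1)})+N(0,\sigma^2I),\qquad t=1,\dots,S.$$
Assume that $\ell\in[0,1]$, that its partial derivatives lie in $[-A,A]$, and that its gradient is $M$-Lipschitz. Let $\beta\ge2$ and $R$ be as in Section 1.1.

**Corollary 4.3.** *For every $\eta\in(0,1/2)$, the hypothesis computed from $W^{(S)}$ satisfies (7) with $K=C|E|\log\frac{R+|E|}\eta$, up to an additional error $C\eta+C\gamma M\sqrt{R+|E|S}$.*

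*Proof.* Let $n=|E|$. The update is the Euler scheme, with time step $\sigma^2/2$, for
$$dW=-\beta\nabla\ell_{D_F}(W)\,dt+\sqrt2\,dB.$$
Within one step, the mean squared displacement is at most $n(\gamma^2A^2+\sigma^2)$. By (G), passing to the diffusion costs at most $\gamma M\sqrt{R+2nS}$.

Condition on the initial point and translate it to $0$. Rescale space and time so that $T=\eta/\sqrt{R+n}$, which preserves $\beta$ and $R$. Put $t_0=\eta^2T/(R+1)$. Remove the drift before $t_0$, and add the drift $-W_t$ after $t_0$. The original diffusion has $\mathbb E|W_t|^2\le(2R+4n)T$, so by (G) these changes cost at most $\sqrt5\,\eta$.

From time $t_0$ on, the new process is (1) started from $N(0,2t_0I)\le(2t_0)^{-n/2}\nu$. Apply Theorem 4.1. □

The discretization error vanishes as $\gamma\to0$ with $\beta$ and $\gamma S$ fixed. In that limit, the coefficient of $\Pi^{1/4}$ grows with the budget like $\sqrt{\log R}$, compared with $\sqrt R$ in [1].

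**Does the characterization extend beyond testing?** For general search problems, Section 3 places Langevin dynamics between two adversarial SQ models, and each end is attained by some problem. We do not know a quantity that locates every individual search problem between them. We also make no claim about arbitrarily long runs at a fixed step size, where the error term of Corollary 4.3 is not small.
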